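# Minimax Convergence Rates of Constrained Expected Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained expected improvement (CEI) is a standard method for Bayesian optimization with black-box constraints. For noise-free functions in reproducing kernel Hilbert spaces (RKHSs), Wang et al. (2025) state simple regret rates of $t^{-1/2}$ for the squared exponential kernel and $t^{-\nu/(2\nu+d)}$ for Matérn kernels, up to logarithms. We determine the optimal rates. Under the Mangasarian–Fromovitz constraint qualification, and from a fixed, sufficiently fine initial design, unmodified CEI in dimension $d\ge2$ achieves

$$\mathcal O\big(\exp(-b\,t^{1/d}\log t)\big)\qquad\text{and}\qquad \mathcal O\big(t^{-\nu_f/d}+t^{-\nu_c/(d-1)}\big),$$

respectively. Here $\nu_f>0$ and $\nu_c>1$ are the smoothness parameters of the objective and the constraints. We prove matching lower bounds, up to the value of $b$. We also show that the regret need not tend to zero if either hypothesis is removed, so the earlier theorem does not hold as stated. Under the earlier assumptions alone, we obtain fast rates for a variant that accepts a vanishing constraint violation.

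## 1 Introduction

Bayesian optimization (BO) minimizes an expensive function by fitting a Gaussian process (GP) to past evaluations and maximizing an acquisition function to choose the next one. In constrained BO, feasibility must also be learned from evaluations. The problem is

$$\underset{x\in C}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c_j(x)\le0,\quad j=1,\dots,m, \tag{1}$$

where $C$ is an infinite compact set, scaled to lie in $[0,1]^d$. Evaluations are noise-free throughout.

Constrained expected improvement (CEI) multiplies the expected improvement (EI) of Jones et al. (1998) by the posterior probability of feasibility (Schonlau et al., 1998; Gardner et al., 2014). Other methods use confidence bounds and have guarantees that permit some constraint violation (Zhou and Ji, 2022; Xu et al., 2023). CEI reports an exactly feasible point.

The unconstrained theory is well developed. Bull (2011) showed that the minimax simple regret on a Matérn RKHS ball has order $t^{-\nu/d}$, and proved the rate $t^{-\min\{\nu,1\}/d}$ for EI, up to logarithms. Vázquez and Petit (2026) proved that EI attains $t^{-\nu/d}$. Nearly optimal rates are also known for upper confidence bounds (Iwazaki, 2025) and Thompson sampling (Wang et al., 2026). For CEI, the only rates we know of are those of Wang et al. (2025, Theorem 3.7):

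$$\mathcal O\big(t^{-1/2}\log^{(d+1)/2}t\big)\quad\text{and}\quad \mathcal O\big((t/\log t)^{-\nu/(2\nu+d)}\big) \tag{2}$$

for the squared exponential (SE) and Matérn kernels, respectively.

Inserting the newer variance estimates into that analysis does not give a valid improvement. An infeasible sample can have large EI and negligible posterior variance while leaving the incumbent unchanged, and this can happen forever. The central task is to bound the number of such samples. Our contributions are as follows.

- Under a constraint qualification and a condition on the initial design, we prove that CEI has simple regret $\mathcal O(\exp(-bt^{1/d}\log t))$ for SE kernels and $\mathcal O(t^{-\nu_f/d}+t^{-\nu_c/(d-1)})$ for Matérn kernels (Theorem 3.3). In the Matérn case, every convergent run has this rate, whatever its initial design (Corollary 3.4).
- We show that these rates are minimax optimal, including the term with $d-1$ (Theorem 3.7).
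- We show that neither hypothesis can be removed (Theorem 3.8). The examples satisfy the assumptions under which (2) was stated.
- Without either hypothesis, we prove that a tolerance in the incumbent recovers the unconstrained rates (Theorem 3.10).

Section 2 describes the models and the algorithm. Section 3 presents the results, and Section 4 concludes. Complete proofs are in the appendices.

## 2 Background

### 2.1 Gaussian process models for $f$ and $c$

Each function has its own zero-mean GP model, with a fixed kernel on $\mathbb R^d$ of the form

$$k(x,y)=\int e^{\mathrm i\omega^T(x-y)}\,\pi(d\omega),$$

where $\pi$ is a probability measure. For the SE kernel $\exp(-|x-y|^2/(2l^2))$, this measure is Gaussian. For the Matérn kernel of smoothness $\nu$, its density is proportional to $(2\nu/l^2+|\omega|^2)^{-\nu-d/2}$. We regard RKHS functions as defined on $\mathbb R^d$, using norm-preserving extensions.

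In the *SE case*, all $m+1$ kernels are SE. In the *Matérn case*, they have smoothness $\nu_f,\nu_1,\dots,\nu_m$, and we put $\nu_c=\min_{1\le j\le m}\nu_j$. Length scales may differ.

Given samples $x_1,\dots,x_t$, the posterior mean $\mu_t$ of an RKHS function is its orthogonal projection onto the span of the $k(x_i,\cdot)$. The posterior standard deviation is the distance from $k(x,\cdot)$ to that span. Equivalently,

$$\sigma_t(x)=\sup\{g(x):\ \|g\|\le1,\ g(x_1)=\dots=g(x_t)=0\}. \tag{3}$$

It vanishes only at the samples. If $\|g\|\le B$, then $|g|\le B$, and the posterior mean of $g$ satisfies

$$\|\mu_t\|\le B,\qquad \|g-\mu_t\|\le B,\qquad |g(x)-\mu_t(x)|\le B\sigma_t(x). \tag{4}$$

Superscripts $f$ and $j$ identify the models of $f$ and $c_j$. We write $x^{(i)}$ for the $i$th coordinate of $x$ and $e_i$ for the $i$th unit vector. The *fill distance* of a design is $\max_{x\in C}\min_i|x-x_i|$.

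### 2.2 Constrained Expected Improvement

Let $f_t^+$ be the smallest objective value among the feasible samples. Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$, and put $\tau(z)=z\Phi(z)+\phi(z)$. Define

$$EI_t(x)=\mathbb E\big(f_t^+-\mu_t^f(x)+\sigma_t^f(x)Z\big)_+,\qquad P_t(x)=\prod_{j=1}^m\Phi\Big(-\frac{\mu_t^j(x)}{\sigma_t^j(x)}\Big).$$

Away from the samples, $EI_t=\sigma_t^f\,\tau((f_t^+-\mu_t^f)/\sigma_t^f)$. At a sample, $P_t$ is defined as the indicator of feasibility.

**Algorithm 1 (CEI).**

1. Evaluate all functions on an initial design $x_1,\dots,x_{T_0}$.
2. For $t\ge T_0$, choose $x_{t+1}\in\arg\max_{x\in C}P_t(x)EI_t(x)$, evaluate all functions there, and update the models.

The acquisition function is upper semicontinuous, so its maximum is attained. It is zero at the samples and positive elsewhere, so $x_{t+1}$ is always a new point.

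## 3 Convergence rates of CEI

Let $x^*$ solve (1), and put $f^*=f(x^*)$. As in Wang et al. (2025), the simple regret is

$$r_t=f_t^+-f^*.$$

Unless stated otherwise, constants depend only on $d$, $C$, $m$, the kernels, and the parameters $B$ and $\rho$ below. The symbol $\lesssim$ hides such a constant.

### 3.1 Simple regret upper bound under frequentist assumptions

The first assumption is the setting of Wang et al. (2025).

**Assumption 3.1.** Each of $f,c_1,\dots,c_m$ has norm at most $B$ in the RKHS of its kernel, where $B\ge1$. The initial design contains a feasible point.

**Assumption 3.2.** The set $C$ is convex with nonempty interior. In the Matérn case, $\nu_c>1$. There is $\rho\in(0,1]$ such that, for every $x\in C$ with $\max_jc_j(x)\le\rho$, some $\bar x\in C$ satisfies

$$\nabla c_j(x)^T(\bar x-x)\le-\rho\quad\text{for all $j$ with }c_j(x)\ge-\rho. \tag{5}$$

Condition (5) quantifies the Mangasarian–Fromovitz constraint qualification (MFCQ). MFCQ asks that, at each feasible $x$, some $\bar x\in C$ gives $\nabla c_j(x)^T(\bar x-x)<0$ for all active $j$.

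MFCQ implies (5) for some $\rho$. Otherwise, points violating (5) with $\rho\to0$ would have a feasible limit point $x$. Along a subsequence converging to $x$, the indices in (5) are eventually active at $x$. The point $\bar x$ belonging to $x$ then satisfies (5), a contradiction.

**Technical challenges.** The RKHS assumption gives $P_t(x^*)\ge\Phi(-B)^m$, so the selected point has EI of order at least $r_t$. This improvement is realized only if the point is feasible. We therefore need a reason for CEI to prefer the feasible side of the boundary, and a sharp count of the steps at which it does not.

**Theorem 3.3.** Under Assumptions 3.1 and 3.2, there are constants $s_*,A,b>0$ with the following property. If

$$\max_{1\le j\le m}\ \sup_{x\in C}\sigma_{T_0}^j(x)\le s_*, \tag{6}$$

then, for every $n\ge2$, CEI satisfies

$$r_{T_0+n}\le\begin{cases}A\exp(-b\,n^{1/d}\log n)&\text{in the SE case},\\[2pt] A\big(n^{-\nu_f/d}+n^{-\nu_c/(d-1)}\big)&\text{in the Matérn case}.\end{cases} \tag{7}$$

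For $d=1$, the bounds are to be read as $Ae^{-bn}$ and $An^{-\nu_f}$.

Condition (6) holds whenever the initial fill distance is below a constant (Lemma A.1). Thus $T_0$ does not grow with the budget or the target accuracy.

**Sketch of proof for Theorem 3.3.** Consider the steps with $r_t>\varepsilon$. Few of them have large objective variance. Among the others, each feasible sample reduces the regret by a fixed factor.

An infeasible sample has $P_t\le\Phi(B)$. If its violation and its constraint variances were small, a short move in the direction (5) would raise $P_t$ almost to one and barely change EI. This contradicts maximality. Hence some constraint has a sizeable standard deviation $s$ at the sample. The Gaussian tail in $P_t$ then places the sample in a strip of width about $s$ around that constraint's boundary. At the relevant scales the strip has dimension $d-1$, and a determinant bound counts the samples in it.

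**Corollary 3.4.** Let Assumptions 3.1 and 3.2 hold, with Matérn kernels or with one common SE kernel. For any initial design, either $\lim_tr_t>0$, or (7) holds with constants that may depend on the run.

**Remark 3.5 (Improved rate of convergence).** For a common Matérn smoothness $\nu>1$, the exponent improves from $\nu/(2\nu+d)$ in (2) to $\nu/d$, with no logarithm. For $\nu=5/2$ and $d=2$, it rises from $5/14$ to $5/4$. The SE rate becomes faster than every polynomial. The constraints affect the Matérn rate exactly when $\nu_c<(1-1/d)\nu_f$.

**Remark 3.6 (Unknown constants).** The proof counts only CEI steps and allows arbitrary evaluations between them. Suppose the samples at times $2,4,8,\dots$ are taken from a fixed dense sequence in $C$. Then (6) holds after a bounded time, which depends on that sequence. The rates follow without any knowledge of $B$ or $\rho$.

### 3.2 Simple regret lower bound

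**Theorem 3.7.** Let $C=[0,1]^d$ with $d\ge2$, and let $\nu_c>1$ in the Matérn case. For every $B\ge1$ and all sufficiently small $\rho$, there are $a,b'>0$ with the following property. For every deterministic algorithm and every total budget $t\ge2$, some problem with RKHS norms at most $B$ satisfies Assumption 3.2 and has

$$r_t\ge\begin{cases}a\exp(-b't^{1/d}\log t)&\text{in the SE case},\\[2pt] a\big(t^{-\nu_f/d}+t^{-\nu_c/(d-1)}\big)&\text{in the Matérn case}.\end{cases}$$

In all these problems the half-cube $\{x^{(d)}\ge1/2\}$ is feasible. The Matérn bound also holds for the expected regret of randomized algorithms.

**Sketch of proof for Theorem 3.7.** The objective terms are unconstrained lower bounds, and the Matérn one is due to Bull (2011). For the constraint term, we hide a bump at one of $2t$ positions along a flat boundary. Related boundary constructions give the dimension $d-1$ in active learning (Castro and Nowak, 2008).

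### 3.3 Necessity of the additional hypotheses

**Theorem 3.8.** Let $C=[0,1]^d$ with $d\ge2$, and let $m=1$. In either kernel case, there is an objective $f$ in its RKHS for which the following hold.

(a) For every deterministic algorithm, there is a constraint $c$ in its RKHS such that $\{x^{(d)}\ge3/4\}$ is feasible and $r_t\ge1$ for all $t$.

(b) In the Matérn case, suppose also that $\nu_f,\nu_c>1$. Fix any initial design of sufficiently small fill distance and any deterministic tie-breaking rule. There is a constraint $c$ such that Assumptions 3.1 and 3.2 hold for some $B$ and $\rho$, but CEI has $r_t\ge1$ for all $t$.

Part (a) shows that no initial design can replace the constraint qualification. Part (b) shows that the qualification alone does not suffice: the design must be fine relative to $B$ and $\rho$.

**Sketch of proof for Theorem 3.8.** For (a), we construct a constraint that touches zero on one face of the cube, at points the algorithm never samples. For (b), we show that CEI eventually samples only on that face. We then change the constraint away from all samples so that MFCQ holds.

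**Remark 3.9 (Relation to the earlier theorem).** Both examples contradict (2) under Assumption 3.1 alone. The proof in Wang et al. (2025, Appendix B) uses $f(x_t)\ge f_t^+$ for every $t$, which can fail when $x_t$ is infeasible. Their lower bound on $P_t(x^*)$ is correct, and we use it in Lemma A.3.

### 3.4 Simple regret upper bound with a tolerance

Without a constraint qualification, Theorem 3.8(a) rules out any deterministic guarantee with exact feasibility. Define *CEI with tolerance $\lambda$* by keeping $P_t$ unchanged and using the incumbent

$$f_t^+=\min\{f(x_i):\ i\le t,\ \max_jc_j(x_i)\le\lambda\}.$$

Wang et al. (2025) suggest shifting the thresholds of both $P_t$ and the incumbent. Our argument uses the gap created by shifting only the second.

**Theorem 3.10.** Let Assumption 3.1 hold, and run CEI with tolerance $\lambda$ for $n\ge2$ steps.

- In the Matérn case, with any $\nu_f,\nu_c>0$, the choice $\lambda=n^{-\nu_c/d}\log n$ gives $f_{T_0+n}^+-f^*\lesssim n^{-\nu_f/d}$.
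- In the SE case, for a small enough constant $b>0$, the choice $\lambda=\exp(-bn^{1/d}\log n)$ gives $f_{T_0+n}^+-f^*\lesssim\lambda$. For $d=1$, take $\lambda=e^{-bn}$.

## 4 Conclusions

Under MFCQ and a fixed, sufficiently fine initial design, CEI is minimax optimal in every dimension $d\ge2$. Optimality is up to a constant factor for Matérn kernels and up to a constant in the exponent for SE kernels. Without either hypothesis, CEI can fail to converge.

The results assume fixed kernels and exact maximization of the acquisition function. Constraints with $\nu_c\le1$ are covered only by the tolerance variant. We do not treat noise or objectives drawn from a GP.

## A Background information and preliminary results

Put $\chi_x(\omega)=e^{\mathrm i\omega^Tx}$. These unit vectors in $L^2(\pi)$ have the same inner products as the functions $k(x,\cdot)$. Every RKHS function has the form $g(x)=\langle\chi_x,\hat g\rangle$ with $\|\hat g\|_{L^2(\pi)}=\|g\|$. Call a kernel *smooth* if it is SE, or Matérn with $\nu>1$.

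**Lemma A.1.**

(a) Let $\alpha=1$ for a smooth kernel, and fix any $\alpha\in(0,\nu)$ otherwise. The functions in the unit ball, and all $\sigma_t$, are $\alpha$-Hölder with a common constant. In particular, fill distance $h$ gives $\sup_C\sigma_t\lesssim h^\alpha$.

(b) For a smooth kernel, the gradients of the functions in the unit ball are uniformly bounded and uniformly equicontinuous.

(c) Let the kernel be smooth and $C$ be convex with nonempty interior. For every $\theta>0$ there is $s>0$ with the following property. If $\sup_C\sigma_T\le s$, then for all $t\ge T$ the function $\sigma_t$ is $\theta$-Lipschitz on $C$. Moreover, every RKHS function $g$ and its posterior mean satisfy $|\nabla g-\nabla\mu_t|\le\theta\|g\|$ on $C$.

*Proof.* The measure $\pi$ has finite moments of all orders below $2\nu$, and of all orders for the SE kernel. Part (a) follows from $|\chi_x-\chi_y|\le2|\omega|^\alpha|x-y|^\alpha$ and (3). For (b), differentiate $g(x)=\langle\chi_x,\hat g\rangle$ and use a finite moment of order greater than two in the same way.

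For (c), we claim that some $s>0$ has this property: $\|g\|\le1$ and $\sup_C|g|\le s$ imply $\sup_C|\nabla g|\le\theta$. Otherwise, (b) and the Arzelà–Ascoli theorem give a $C^1$ limit that vanishes on $C$ and has nonzero gradient somewhere in $C$. This is impossible, because $C$ is the closure of its interior. Apply the claim to the functions in (3), which are then $\theta$-Lipschitz by convexity, and to $(g-\mu_t)/\|g\|$. ∎

For any sample sequence and any $S\subset[0,1]^d$, define

$$N(S,s)=\#\{t:\ x_{t+1}\in S,\ \sigma_t(x_{t+1})\ge s\}.$$

This count is zero for $s>1$. The next proof uses the determinant method of greedy approximation (DeVore et al., 2013; Wenzel et al., 2023). Vázquez and Petit (2026) use bounds of this kind for EI, and we claim no novelty for the whole-domain estimates. We need a version for sets that have low dimension only above a cutoff scale.

**Lemma A.2.**

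(a) Fix a Matérn kernel and $p>0$. There is $A_0\ge1$ with the following property. Let $0<s\le1$, and suppose that $S$ can be covered by at most $Mh^{-p}$ cubes of side $h$ for every $h\in[(s/A_0)^{1/\nu},1]$. Then $N(S,s)\lesssim Ms^{-p/\nu}$, with constants that may depend on $p$. In particular, $N(C,s)\lesssim s^{-d/\nu}$.

(b) For an SE kernel and small $s$, we have $N(C,s)\lesssim\Lambda(s)^d$, where $\Lambda(s)=\log(1/s)/\log\log(1/s)$.

Consequently, $\sigma_t(x_{t+1})\to0$ along every sample sequence.

*Proof.* Take $n$ of the counted samples, and let $\xi_1\ge\dots\ge\xi_n$ be the eigenvalues of their kernel matrix. Its determinant is the product of their successive conditional variances. Omitting the other samples can only increase these variances, so

$$\xi_1\cdots\xi_n\ge s^{2n}. \tag{8}$$

If the $n$ vectors $\chi_x$ lie within $\delta$ of a subspace of dimension at most $r$, the Eckart–Young theorem gives

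$$\sum_{i>r}\xi_i\le n\delta^2. \tag{9}$$

(a) Fix an integer $q>\nu$. For a cube with centre $z$ and side $h\le1$, consider the span of the functions $\omega^\beta\chi_z(\omega)\mathbf 1\{|\omega|\le1/h\}$ with $|\beta|<q$. Its dimension is at most $D=q^d$. By Taylor's theorem, for $x$ in the cube, the squared distance from $\chi_x$ to this span is

$$\lesssim h^{2q}\int_{|\omega|\le1/h}|\omega|^{2q}\,d\pi+\pi(|\omega|>1/h)\lesssim h^{2\nu}.$$

Write the resulting distance bound as $L_0h^\nu$, with $L_0\ge1$.

Put $h_*=(s/A_0)^{1/\nu}$ and $h_i=\max\{h_*,(2DM/i)^{1/p}\}$. By the covering hypothesis, all $\chi_x$ with $x\in S$ lie within $L_0h_i^\nu$ of a subspace of dimension at most $i/2$. If $h_i>1$, the zero subspace serves. Since $h_i\le(n/i)^{1/p}h_n$ for $i\le n$, inequality (9) gives

$$\xi_i\le\frac{2n}{i}L_0^2h_i^{2\nu}\le2L_0^2(n/i)^{1+2\nu/p}h_n^{2\nu}.$$

Multiply these inequalities, and use (8) and $n^n/n!\le e^n$. The result is $s\le L_1h_n^\nu$, where $L_1=\sqrt2L_0e^{1/2+\nu/p}$. The choice $A_0=2L_1$ excludes $h_n=h_*$. Hence $s\le L_1(2DM/n)^{\nu/p}$, as required.

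(b) Expand $\chi_x$ at $x=0$, keeping the terms of degree less than $q$. They span a space of dimension at most $q^d$, and the error is at most

$$\delta_q=\frac{d^{q/2}}{q!}\Big(\int|\omega|^{2q}\,d\pi\Big)^{1/2}\le e^{\mathcal O(q)}q^{-q/2}.$$

Take $q=\lfloor(n/2)^{1/d}\rfloor$. By (9), at least half the eigenvalues are at most $n\delta_q^2$. All of them are at most $n$. For large $n$, (8) therefore gives $s^2\le n\delta_q$. Thus $n^{1/d}\log n\lesssim\log(1/s)$, which proves the claim. ∎

The next lemma combines Bull (2011, Lemma 8) with the feasibility bound of Wang et al. (2025). Put

$$a_t=\max_CP_tEI_t,\qquad \kappa=\frac{\Phi(-B)^m}{1+B/\tau(-B)}\in(0,1).$$

**Lemma A.3.** Under Assumption 3.1, with or without a tolerance,

$$EI_t(x_{t+1})\ge a_t\ge\kappa r_t, \tag{10}$$

$$EI_t(x)\le(f_t^+-f(x))_++(B+1)\sigma_t^f(x)\le3B+1. \tag{11}$$

At every unsampled $x$ and for every $j$,

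$$P_t(x)\le\Phi\big(B-c_j(x)/\sigma_t^j(x)\big). \tag{12}$$

*Proof.* Inequalities (11) and (12) follow directly from (4). For (10), we may suppose $r_t>0$. By (4), both $EI_t(x^*)\ge r_t-B\sigma_t^f(x^*)$ and $EI_t(x^*)\ge\tau(-B)\sigma_t^f(x^*)$ hold. Hence $r_t\le(1+B/\tau(-B))EI_t(x^*)$. Feasibility of $x^*$ and (4) give $P_t(x^*)\ge\Phi(-B)^m$. ∎

## B Proofs for the simple regret upper bounds

Until the proof of Theorem 3.10, Assumptions 3.1 and 3.2 are in force. Set $\alpha=1$ if the objective kernel is smooth, and $\alpha=\nu_f/\nu_c<\nu_f$ otherwise. We have

$$|EI_t(x)-EI_t(y)|\le|\mu_t^f(x)-\mu_t^f(y)|+|\sigma_t^f(x)-\sigma_t^f(y)|.$$

By Lemma A.1(a), the functions $f$ and $EI_t$ are therefore $\alpha$-Hölder, uniformly in $t$.

### B.1 Geometry of the constraints

The first lemma is a perturbed form of the classical error bound under MFCQ (Robinson, 1976).

**Lemma B.1.** There is a constant $u_*>0$ with the following property. Let $w_1,\dots,w_m:C\to[0,\rho/2]$ be $\rho/(4\sqrt d)$-Lipschitz, and put $u=\max_j(c_j+w_j)$. If $0<u(x)\le u_*$, then some $y\in C$ satisfies $u(y)\le0$ and $|y-x|\le4\sqrt d\,u(x)/\rho$.

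*Proof.* Take $u_*\le\rho/4$, so that (5) applies at $x$. Put $s=4u(x)/\rho\le1$ and $y=x+s(\bar x-x)\in C$. Then $|y-x|\le s\sqrt d$. If $u_*$ is small enough, Lemma A.1(b) gives

$$c_j(y)\le\begin{cases}c_j(x)-s\rho/2&\text{if }c_j(x)\ge-\rho,\\ -\rho/2&\text{otherwise}.\end{cases}$$

In the first case, $c_j(y)+w_j(y)\le u(x)-s\rho/2+s\rho/4=0$. In the second case, use $w_j\le\rho/2$. ∎

Write $v(x)=\max_j(c_j(x))_+$ for the violation. Lemma B.1 with $w_j=0$ gives a constant $L$ such that

$$f(x)\ge f^*-Lv(x)^\alpha\quad\text{for all }x\in C. \tag{13}$$

When $v(x)>u_*$, this follows instead from $|f|\le B$.

**Lemma B.2.** For $w>0$ and $0<h\le1$, the strip

$$S_j(w)=\{x\in C:\ v(x)\le w,\ c_j(x)\ge-w\}$$

can be covered by $\lesssim h^{-(d-1)}(1+w/h)$ cubes of side $h$.

*Proof.* If $w>\rho$, cover all of $[0,1]^d$. Otherwise, (5) shows that at each point of $S_j(w)$ some partial derivative of $c_j$ has modulus at least $\rho/d$.

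By Lemma A.1(b), we can divide $[0,1]^d$ into a bounded number of cubes on which every partial derivative of $c_j$ oscillates by at most $\rho/(2d)$. On any such cube that meets the strip, some $\partial_ic_j$ has constant sign and modulus at least $\rho/(2d)$.

Cut this cube into $\lesssim h^{-(d-1)}$ columns parallel to $e_i$, each of width at most $h$. Two points $x,y$ of the strip have $|c_j(x)-c_j(y)|\le2w$. If they lie in one column, boundedness of the gradient gives $|x^{(i)}-y^{(i)}|\lesssim w+h$. Each column therefore needs $\lesssim1+w/h$ cubes. ∎

### B.2 Infeasible samples

Choose $K>B$ such that

$$p_1:=\Phi(K-B)^m>p_0:=\Phi(B).$$

By Lemma A.1(c), we can choose $s_*$ so that (6) has the following consequence: for all $t\ge T_0$ and all $j$, the function $K\sigma_t^j$ is at most $\rho/2$ and is $\rho/(4\sqrt d)$-Lipschitz on $C$. Assume (6), and define

$$u_t(x)=\max_j\big(c_j(x)+K\sigma_t^j(x)\big).$$

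**Lemma B.3.** There is a constant $A_1$ such that $r_t\le A_1u_t(x_{t+1})^\alpha$ whenever $t\ge T_0$ and $x_{t+1}$ is infeasible.

*Proof.* Put $x=x_{t+1}$ and $u=u_t(x)>0$. If $u>u_*$, the claim follows from $r_t\le2B$.

Otherwise, Lemma B.1 gives $y\in C$ with $|y-x|\lesssim u$ and $u_t(y)\le0$. By (4), $\mu_t^j(y)\le-(K-B)\sigma_t^j(y)$ for all $j$, so $P_t(y)\ge p_1$. Since $x$ is infeasible, (12) gives $P_t(x)\le p_0$. Maximality of $x$ now yields $p_0EI_t(x)\ge p_1EI_t(y)$. Therefore

$$(p_1-p_0)EI_t(x)\le p_1\big(EI_t(x)-EI_t(y)\big)\lesssim u^\alpha.$$

Apply (10). ∎

**Lemma B.4.** There are constants $A_2,A_3$ with the following property. For $\varepsilon>0$, put $\eta=(\varepsilon/A_1)^{1/\alpha}$ and $s_i=2^i\eta/A_2$. Suppose that $t\ge T_0$, $r_t>\varepsilon$, the point $x=x_{t+1}$ is infeasible, and $(B+1)\sigma_t^f(x)\le r_t$. Then, for some $j$ and some integer $i\ge0$,

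$$\sigma_t^j(x)\ge s_i\qquad\text{and}\qquad x\in S_j\big(A_3(i+1)s_i\big).$$

*Proof.* Let $j$ attain the maximum in $u=u_t(x)$, and put $\sigma=\sigma_t^j(x)>0$. Lemma B.3 gives $u\ge\eta$. Since $v(x)\le u$, inequalities (11) and (13) and Lemma B.3 give

$$EI_t(x)\le2r_t+Lu^\alpha\lesssim u^\alpha.$$

By (12) and (10),

$$\Phi(B+K-u/\sigma)\ge P_t(x)\ge\frac{\kappa\varepsilon}{EI_t(x)}\gtrsim(\eta/u)^\alpha.$$

The tail bound $\Phi(-z)\le e^{-z^2/2}$ for $z\ge0$ now gives a constant $A_2$ with

$$u/\sigma\le A_2\sqrt{1+\log(u/\eta)}. \tag{14}$$

Since $1+\log y\le y$, it follows that $1\le\sqrt{u/\eta}\le A_2\sigma/\eta$.

Hence $s_i\le\sigma<2s_i$ for some $i\ge0$, and for this $i$ we have $u/\eta\le4^{i+1}$. Substituting in (14) gives $v(x)\le u\lesssim(i+1)s_i$. Finally, $c_j(x)=u-K\sigma\ge-2Ks_i$. ∎

### B.3 Convergence rates

*Proof of Theorem 3.3.* Let $\varepsilon>0$ be below a small constant. Divide the steps $t\ge T_0$ with $r_t>\varepsilon$ into three classes.

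*Class I: $(B+1)\sigma_t^f(x_{t+1})>\kappa r_t/2$.* By Lemma A.2, the number of these steps is $\lesssim\varepsilon^{-d/\nu_f}$ in the Matérn case and $\lesssim\Lambda(\varepsilon)^d$ in the SE case.

*Class II: the other steps with $x_{t+1}$ feasible.* By (10) and (11), $f_t^+-f(x_{t+1})\ge\kappa r_t/2$. Thus $r_{t+1}\le(1-\kappa/2)r_t$. Since the regret is nonincreasing and at most $2B$, there are $\lesssim\log(1/\varepsilon)$ such steps.

*Class III: all remaining steps.* Lemma B.4 applies to each of them. In the SE case, $\alpha=1$ and some $\sigma_t^j(x_{t+1})\ge s_0\gtrsim\varepsilon$. Their number is therefore $\lesssim\Lambda(\varepsilon)^d$.

In the Matérn case, fix $j$ and $i$ with $s_i\le1$. Since $\nu_j>1$, every $h\ge(s_i/A_0)^{1/\nu_j}$ satisfies $h\ge s_i/A_0$. For such $h\le1$, Lemma B.2 covers $S_j(A_3(i+1)s_i)$ by $\lesssim(i+1)h^{-(d-1)}$ cubes. For $d\ge2$, Lemma A.2(a) with $p=d-1$ bounds the size of Class III by a constant times

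$$\sum_{j=1}^m\sum_{i\ge0}(i+1)s_i^{-(d-1)/\nu_j}\lesssim\varepsilon^{-(d-1)/(\alpha\nu_c)}.$$

If $\nu_f>1$, the last expression is $\varepsilon^{-(d-1)/\nu_c}$. If $\nu_f\le1$, it is $\varepsilon^{-(d-1)/\nu_f}\le\varepsilon^{-d/\nu_f}$. For $d=1$, the covering bound permits any $p>0$, and $p=\alpha\nu_c/\nu_f$ gives the count $\lesssim\varepsilon^{-1/\nu_f}$.

If $r_{T_0+n}>\varepsilon$, each of the first $n$ CEI steps belongs to one of the three classes. Hence

$$n\lesssim\Lambda(\varepsilon)^d+\log(1/\varepsilon)\qquad\text{or}\qquad n\lesssim\varepsilon^{-d/\nu_f}+\varepsilon^{-(d-1)/\nu_c}$$

in the SE and Matérn cases, respectively. In the SE bound, the first term dominates for $d\ge2$ and the second for $d=1$. Inverting these inequalities proves (7) for large $n$. The remaining $n$ are covered by $r_t\le2B$. ∎

*Proof of Corollary 3.4.* Suppose $r_t\to0$, and fix $\delta>0$. If $v(x_{t+1})\le\delta$, then (11) and (13) give

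$$a_t\le r_t+L\delta^\alpha+(B+1)\sigma_t^f(x_{t+1}).$$

Otherwise, (11) and (12) give

$$a_t\le(3B+1)\max_j\Phi\big(B-\delta/\sigma_t^j(x_{t+1})\big).$$

Neither bound uses (6). The standard deviations in them tend to zero by Lemma A.2. Since $\delta$ is arbitrary, $a_t\to0$.

We now use the density argument of Vázquez and Bect (2010). If all $m+1$ standard deviations stayed above some $s>0$ at a point $y\in C$, then

$$a_t\ge\Phi(-B/s)^m\,s\,\tau(-2B/s)>0$$

for all $t$, a contradiction.

For a common kernel, this shows that $\sigma_t\downarrow0$ pointwise on $C$, and hence uniformly by Dini's theorem. For Matérn kernels, any point outside the closure of the samples would be such a $y$, by (3) applied to a smooth bump function. The samples are therefore dense, and convergence is again uniform. In both cases (6) holds at some finite time. Apply Theorem 3.3 from that time. ∎

*Proof of Theorem 3.10.* Define $r_t$ with the tolerant incumbent. Use the same three classes, with "feasible" replaced by $v(x_{t+1})\le\lambda$. The bounds for Classes I and II require only Assumption 3.1.

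In Class III, some $c_j(x_{t+1})>\lambda$. Inequalities (10)–(12) give

$$\frac{\kappa\varepsilon}{3B+1}\le\Phi\big(B-\lambda/\sigma_t^j(x_{t+1})\big),\qquad\text{so}\qquad \sigma_t^j(x_{t+1})\gtrsim\frac{\lambda}{\sqrt{\log(1/\varepsilon)}}.$$

In the Matérn case, Lemma A.2 shows that $r_{T_0+n}>\varepsilon$ implies

$$n\lesssim\varepsilon^{-d/\nu_f}+\Big(\frac{\sqrt{\log(1/\varepsilon)}}{\lambda}\Big)^{d/\nu_c}.$$

Take $\varepsilon=An^{-\nu_f/d}$. The first term is $A^{-d/\nu_f}n$ and the second is $o(n)$. For a large constant $A$ and all large $n$, this is a contradiction.

In the SE case, take $\varepsilon=\lambda$. Then $r_{T_0+n}>\varepsilon$ implies $n\lesssim\Lambda(\lambda)^d+\log(1/\lambda)$. The right side is asymptotic to $(db)^dn$, which gives a contradiction for small $b$ and large $n$. In both cases, bounded $n$ is covered by $r_t\le2B$. ∎

## C Proof of the simple regret lower bound

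Put $G(x)=\exp(-|x|^2/(2l^2))$. The functions $x^\beta G(x)/(l^{|\beta|}\sqrt{\beta!})$ form an orthonormal basis of the SE RKHS with length scale $l$ (Steinwart et al., 2006). Here and in Appendix D, we set $r_t=\infty$ if no feasible point has been sampled.

*Proof of Theorem 3.7.* We treat the three terms separately.

*Matérn constraint term.* Suppose $\nu_1=\nu_c$. On $C$, let

$$f=\gamma x^{(d)},\qquad c_1=\gamma(1/2-x^{(d)}),\qquad c_j=-\gamma\quad(j\ge2).$$

For a small constant $\gamma>0$, these functions have smooth compactly supported extensions of norm at most $B/2$.

Fix a smooth $\psi\ge0$, supported in the open unit ball and equal to one on the ball of radius $1/2$. Scaling the Fourier transform shows that $h^\nu\psi((\cdot-z)/h)$ has bounded Matérn-$\nu$ norm, uniformly in $z$ and $h\le1$.

Choose $2t$ disjoint balls of radius $h\asymp t^{-1/(d-1)}$, with $h\le1/4$ and centres $z\in C\cap\{x^{(d)}=1/2\}$. For each centre, consider the problem in which $c_1$ is replaced by

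$$c_{1,z}=c_1-\theta h^{\nu_c}\psi((\cdot-z)/h).$$

For a small constant $\theta\le\gamma/2$, this function has norm at most $B$. Since $\nu_c>1$, we may also ensure $\partial_dc_{1,z}\le-\gamma/2$ on $C$.

If $\rho\le\gamma/8$, then $c_{1,z}(x)\ge-\rho$ forces $x^{(d)}\le5/8$. Thus (5) holds with $\bar x=x+\frac38e_d$. The other constraints never enter (5).

The point $z-(\theta h^{\nu_c}/\gamma)e_d$ is feasible, so $f^*\le\gamma/2-\theta h^{\nu_c}$. For each random seed, the run on the unperturbed problem misses at least half of the balls. On the problem belonging to a missed ball, the run is the same, and every feasible sample has $f\ge\gamma/2$. Averaging over $z$ gives a problem with

$$\mathbb Er_t\ge\theta h^{\nu_c}/2\gtrsim t^{-\nu_c/(d-1)}.$$

*Matérn objective term.* Take all constraints equal to $-\gamma$ on $C$. Compare $f=0$ with the functions $-\theta h^{\nu_f}\psi((\cdot-z)/h)$ on $2t$ disjoint balls in $C$, where $h\asymp t^{-1/d}$ and $\theta$ is small. The same argument gives $\mathbb Er_t\gtrsim t^{-\nu_f/d}$. The larger of the two lower bounds is at least half their sum.

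*SE case.* Take $c_j=-k_j(0,\cdot)$, where $k_j$ is the kernel of $c_j$. Every point is then feasible, and (5) is vacuous for small $\rho$. Run the algorithm on $f=0$, and put $q=\lfloor t^{1/d}\rfloor+1$.

Since $q^d>t$, some nonzero polynomial $Q$, of degree less than $q$ in each variable, vanishes at all $t$ samples. Normalize its largest coefficient to have modulus one. With $l$ the length scale of the objective kernel, the basis above gives $\|QG\|\le e^{\mathcal O(q\log q)}$.

Markov's inequality states that $\max_{[0,1]}|p'|\le2q^2\max_{[0,1]}|p|$ for univariate polynomials of degree at most $q$. Applying it repeatedly to bound the coefficients of $Q$ gives $\max_C|Q|\ge(2q^2)^{-dq}$. One of the objectives $\pm QG/\|QG\|$ therefore has minimum at most $-e^{-\mathcal O(q\log q)}$. It produces the same run as $f=0$, with $f_t^+=0$. ∎

## D Proof of the nonconvergence theorem

Define the following subsets of $C=[0,1]^d$:

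$$F=\{x^{(d)}=0\},\quad U=\{x^{(d)}\le\tfrac14\},\quad W=\{\tfrac14\le x^{(d)}\le\tfrac34\},\quad V=\{x^{(d)}\ge\tfrac34\}.$$

Let $\mathcal G$ be the SE RKHS whose length scale is that of the constraint kernel, and let $G$ be the corresponding Gaussian from Appendix C. The elements of $\mathcal G$ are infinitely differentiable. Comparing spectral densities shows that $\mathcal G$ embeds continuously in every Matérn RKHS. For any length scale, polynomials times the Gaussian are dense in the $C^1$ norm on $C$.

By approximating a smooth function of $x^{(d)}$, choose $f$ in its RKHS with

$$f<0\text{ on }F,\quad \partial_df>1\text{ on }U,\quad f>2\text{ on }W,\quad f>1\text{ on }V,\quad f<2\text{ on }\{x^{(d)}\ge\tfrac78\}.$$

Also choose $g_0\in\mathcal G$ with $\min_Fg_0=0$ such that $g=g_0$ satisfies

$$\partial_dg>1\text{ on }U,\qquad g<0\text{ on }V,\qquad g>0\text{ on the relative boundary of }F. \tag{15}$$

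To obtain $g_0$, start from $\sum_{i<d}(x^{(i)}-1/2)^2+\vartheta(x^{(d)})$ for a suitable smooth $\vartheta$ with $\vartheta(0)=0$. Approximate this function by $QG$ with $Q$ a polynomial, and subtract the small term $(\min_FQ)G$. The conditions (15) are strict, so they hold throughout a closed $\mathcal G$-ball of some radius $\delta_0>0$ around $g_0$.

*Proof of Theorem 3.8(a).* We construct samples $x_t$, including the initial design, and functions $g_t$ with three properties:

- $\min_Fg_t=0$ and $g_t(x_i)\ne0$ for $i\le t$;
- $g_t(x_i)=g_{t-1}(x_i)$ for $i<t$;
- $\|g_t-g_{t-1}\|_{\mathcal G}\le2^{-t}\delta_0$.

Let $x_t$ be the point chosen from the values of $(f,g_{t-1})$ at the earlier samples. If $g_{t-1}(x_t)\ne0$, put $g_t=g_{t-1}$. Otherwise $x_t$ is new, and

$$R_t(x)=G(x)\prod_{i<t}|x-x_i|^2$$

is positive at $x_t$. If $x_t\notin F$, put $g_t=g_{t-1}+\delta x^{(d)}R_t$ with $\delta>0$ small.

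If $x_t\in F$, then (15) shows that it is a minimizer of $g_{t-1}$ in the relative interior of $F$. Since $d\ge2$, we have $\partial_1g_{t-1}(x_t)=0$. Consider the functions

$$g_{t-1}+\delta\,\big(x^{(1)}-x_t^{(1)}+\theta\big)R_t,\qquad\theta\in[0,1],$$

with $\delta>0$ so small that the norm bound holds for all $\theta$.

At $\theta=0$, the function vanishes at $x_t$ and has a nonzero derivative there along $F$. Its minimum on $F$ is therefore negative. At $\theta=1$, the perturbation is nonnegative on $C$, so the minimum on $F$ is nonnegative. By continuity, some $\theta\in(0,1]$ gives minimum zero. Take this function as $g_t$. Then $g_t(x_t)=\delta\theta R_t(x_t)>0$.

The limit $g=\lim_tg_t\in\mathcal G$ satisfies (15) and $\min_Fg=0$. It also satisfies $g(x_t)=g_t(x_t)\ne0$ for all $t$. Thus $(x_t)$ is the run of the algorithm on $(f,g)$.

The feasible points of $U$ are exactly the zeros of $g$ on $F$, and none is sampled. Hence $f^*<0$ and $f_t^+>1$ for all $t$. Take $c=g$. ∎

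*Proof of Theorem 3.8(b).* Let $B\ge1$ bound the norm of $f$ and the constraint RKHS norms of all functions in the ball around $g_0$. Choose $M\ge B$ with $\Phi(-M)\le\kappa/(3B+1)$. We use the superscript $c$ for the constraint model.

By Lemma A.1, every sufficiently fine design has the following properties, for all constraints in this ball and all $t\ge T_0$:

$$\partial_d\mu_t^f,\ \partial_d\mu_t^c\ge\tfrac12\text{ on }U,\qquad \sigma_t^f,\ \sigma_t^c\text{ are }\tfrac1{4M}\text{-Lipschitz on }C. \tag{16}$$

Such a design also contains a point with $x^{(d)}\ge7/8$. Apply part (a) to CEI with this design, obtaining $g$. Then $1<f_t^+<2$, and $a_t\ge\kappa$ by (10).

*Step 1: eventually all samples lie in $U$.* Since $\sigma_t^f(x_{t+1})\to0$, inequalities (10), (11) and (4) give, for large $t$,

$$f(x_{t+1})\le f_t^+-\kappa/2,\qquad \mu_t^f(x_{t+1})<f_t^+.$$

Only finitely many such samples can be feasible, because each would lower the incumbent by $\kappa/2$. Eventually, therefore, $x_{t+1}$ is infeasible and has $f(x_{t+1})<2$. It then lies in neither $V$ nor $W$.

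*Step 2: eventually all samples lie in $F$.* Take a large $t$ as in Step 1. Put $x=x_{t+1}$ and $z=-\mu_t^c(x)/\sigma_t^c(x)$. Infeasibility gives $z\le B\le M$. The bound $P_t(x)\ge\kappa/(3B+1)$ gives $z\ge-M$.

Suppose $s=x^{(d)}>0$, and put $y=x-se_d$. By (16),

$$\mu_t^c(y)+z\sigma_t^c(y)\le\mu_t^c(x)+z\sigma_t^c(x)-s/2+s/4=-s/4.$$

Hence $P_t(y)\ge P_t(x)>0$.

Next put $\zeta=(f_t^+-\mu_t^f(x))/\sigma_t^f(x)>0$. Restricting the expectation that defines $EI_t(y)$ to the event $\{Z>-\zeta\}$ gives

$$\begin{aligned}EI_t(y)&\ge EI_t(x)+\big(\mu_t^f(x)-\mu_t^f(y)\big)\Phi(\zeta)+\big(\sigma_t^f(y)-\sigma_t^f(x)\big)\phi(\zeta)\\&\ge EI_t(x)+s/4-s/8.\end{aligned}$$

This contradicts the maximality of $x$. Thus only finitely many samples $y_1,\dots,y_J$ lie outside $F$.

*Step 3: enforcing MFCQ without changing the run.* For $\gamma>0$, define

$$R(x)=x^{(d)}G(x)\prod_{i=1}^J|x-y_i|^2,\qquad c=g-\gamma R\in\mathcal G.$$

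The function $R$ vanishes on $F$ and at every sample. CEI therefore makes the same run on $(f,c)$ as on $(f,g)$. The zeros of $g$ on $F$ remain feasible, so $r_t\ge1$ for all $t$.

It remains to choose $\gamma$ so that MFCQ holds at every zero of $c$ in $C$.

- On $F$ we have $\partial_dR>0$. For all large $\gamma$, therefore, $\partial_dc<0$ on $F$, and $e_d$ is an admissible descent direction.
- None of the $y_i$ is a zero, because $c(y_i)=g(y_i)\ne0$.
- Everywhere else, $R>0$ and $c=R\,(g/R-\gamma)$. By Sard's theorem, almost every $\gamma$ is a regular value of $g/R$ on the part of each relatively open face of $C$ where $R>0$. We count the interior as a face. For a vertex, regularity means that $\gamma$ is not the value there. For such $\gamma$, the gradient of $c$ at each remaining zero has a nonzero component along the face containing it, which gives an admissible descent direction.

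Any large $\gamma$ outside this null set gives MFCQ, and hence Assumption 3.2 for some $\rho$. Enlarging $B$ to bound the norm of $c$ gives Assumption 3.1. ∎
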